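# Marginal Risk in Contextual Bandits Reduces to Offline Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** The marginal risk of a policy is the risk of its loss over the whole population of contexts. It is not a sum of per-context terms, so the standard reductions from contextual bandits to regression do not apply. We give a reduction for every risk measure that is $L$-Lipschitz in Wasserstein distance. It needs no convexity, coherence or elicitability, and no knowledge of the context distribution. With $K$ actions and a realizable class $\mathcal F$ of conditional loss distributions, it has regret $\tilde O(L\sqrt{KT\log|\mathcal F|})$ and calls an offline regression oracle $O(\log\log T)$ times. Over this class of risk measures the rate is optimal up to logarithms. For expectiles and CVaR, a second algorithm attains square-root regret when only one scalar regression function is realizable.

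## 1 Introduction

An operator who tracks the worst five percent of all queries, or the tail of a whole book of business, is measuring risk across contexts. Farsang, Mineiro and Zhang (2022) call this *marginal* risk. They solve the *conditional* problem, in which risk is measured within each context, for expectiles. Their experiments report marginal expectiles, and they close by asking whether marginal risk can be guaranteed in the stochastic setting, for instance by reduction to offline regression.

The difficulty is that marginal risk couples the contexts. The right action in one context depends on the losses in all others and on the unknown context distribution. Near-optimal policies can be far apart, and their mixtures can be poor.

We answer the question affirmatively for every Lipschitz risk measure. To our knowledge this is the first reduction to regression with square-root marginal regret, even for expectiles or CVaR. Our results are as follows.

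- Any Lipschitz function of the marginal loss distribution can be optimized at the risk-neutral rate, up to logarithms, with $O(\log\log T)$ regression calls (Theorem 3.1). The main new tool builds an exploration design for a nonconvex set of policies from few unlabeled contexts (Lemma 3.2).
- For expectiles and finite mixtures of CVaR, the loss distribution need not be modeled. One realizable scalar function suffices, even though its labels depend on the unknown optimum (Theorem 3.3).
- The reduction extends to all weakly continuous risk measures, to infinite action sets, and to risk targets with constraints (Section 4).

## 2 Problem Setting

**Contextual Bandits.** There are $K\ge2$ actions and $T\ge16$ rounds. Contexts are drawn independently from an unknown law $D$ on an arbitrary space $\mathcal X$. Action $a$ in context $x$ yields a loss with unknown law $P(x,a)$ on $[0,1]$. A policy $\pi$ plays $a$ in $x$ with probability $\pi(x,a)$. In round $t$ the learner commits to a policy $\pi_t$, receives $x_t$, plays $a_t\sim\pi_t(x_t,\cdot)$, and observes its loss $l_t$. All functions are assumed measurable. We write
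$$D[\pi g]=\mathbb E_{x\sim D}\sum_a\pi(x,a)g(x,a),$$
and identify a set of context-action pairs with its indicator.

**Risk Measures.** A risk measure here is any real function $\rho$ of a law on $[0,1]$. Let $S_P(y)=P(Y>y)$, and let $W(P,P')=\int_0^1|S_P-S_{P'}|$ be the Wasserstein distance. We call $\rho$ *$L$-Lipschitz* if $|\rho(P)-\rho(P')|\le L\,W(P,P')$.

This covers the $q$-expectile for $q\le1/2$, defined by $(1-q)\mathbb E(Y-v)_+=q\,\mathbb E(v-Y)_+$, with $L=(1-q)/q$. It covers CVaR at tail probability $\alpha$, with $L=1/\alpha$. It also covers mean-variance, every distortion risk measure with a Lipschitz distortion, and every law-invariant coherent risk measure that is continuous on $L^1$.

**Marginal Regret.** Let $P_\pi$ be the law of the loss when $x\sim D$ and $a\sim\pi(x,\cdot)$. Define
$$\rho^*=\inf_\pi\rho(P_\pi),\qquad \operatorname{reg}(\pi)=\rho(P_\pi)-\rho^*,\qquad \mathbf{Reg}(T)=\sum_{t=1}^T\operatorname{reg}(\pi_t).$$
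The infimum is over all randomized policies. Thus every deployed policy, including each exploratory one, is charged the marginal regret defined by Farsang et al.

**Marginal vs. Conditional.** Take two equally likely contexts and $q=0.2$. In the first context every action loses $1$. In the second, one action loses $3/4$ and the other loses a fair coin in $\{0,1\}$. Their conditional expectiles are $0.75$ and $0.8$. The resulting marginal expectiles are $0.95$ and $12/13<0.95$. So the conditionally optimal policy has linear marginal regret.

**Regression Oracle.** A *model* $M$ assigns a law $M(x,a)$ on $[0,1]$ to each pair, and $M_\pi$ is defined like $P_\pi$. Fix $\delta\in(0,1)$ and put $\delta_0=\delta/(4T^3)$. The oracle receives $n\le T$ independent rounds of any policy $Q$. We assume that, with probability at least $1-\delta_0$, it returns a model with
$$D\big[Q\,W(M,P)^2\big]\le\Lambda/n.\tag{1}$$
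We take $\Lambda\ge C\log(KT/\delta)$. Throughout, $C$ denotes a sufficiently large absolute constant.

Ordinary least squares provides such an oracle. Attach a uniform $y\in[0,1]$ to each round and regress $1\{l>y\}$ on $(x,a,y)$. Suppose $\mathcal F$ is a finite class of conditional survival functions containing the true one. Since $W(P,P')^2\le\int(S_P-S_{P'})^2$, the usual least squares bound gives $\Lambda=O(\log(|\mathcal F|KT/\delta))$.

**Planning Oracle.** Let $\hat D$ be the empirical law of a sample of contexts, and let $\hat M_\sigma$ be the loss law of a policy $\sigma$ under $M$ and $\hat D$. Given a set of pairs $U$ and numbers $p,\varepsilon$, the planner solves
$$\text{minimize }\rho(\hat M_\sigma)\quad\text{subject to}\quad\hat D[\sigma U]\ge p\tag{2}$$
to within $\varepsilon$ in value, or reports infeasibility. This is an explicit finite problem that does not involve $\mathcal F$.

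**Scores.** Our second result uses more structure. A *score of order $k$* for a $[0,1]$-valued $\rho$ is a function $u(\theta,v,y)\in[-1,1]$ on $[0,1]^k\times[0,1]\times[0,1]$, with constants $B\ge\kappa\ge1$, such that:

- **(S1)** $\rho(P)-v\le B\,\mathbb E_Pu(\theta,v,Y)$ for all $\theta$ and all $v\le\rho(P)$.
- **(S2)** For every $P$, some $\theta$ has $\mathbb E_Pu(\theta,\rho(P),Y)=0$.
- **(S3)** $u$ is $1$-Lipschitz in $\theta$ for the sup norm, and $(\kappa/B)$-Lipschitz in $v$.

| Risk measure | $u(\theta,v,y)$ | Order | $B$ | $\kappa$ |
|---|---|---|---|---|
| $q$-expectile | $(y-v)_+-(v-y)_+/B$ | $0$ | $(1-q)/q$ | $B$ |
| $\mathrm{CVaR}_\alpha$ | $\alpha(\theta-v)+(y-\theta)_+$ | $1$ | $1/\alpha$ | $1$ |
| Mixture $\sum_{i\le k}\lambda_i\mathrm{CVaR}_{\alpha_i}$ | $\big(\sum_i\lambda_i(\theta_i+(y-\theta_i)_+/\alpha_i)-v\big)/B$ | $k$ | $\sum_i\lambda_i/\alpha_i$ | $1$ |

In the first row, $\mathbb E_Pu$ vanishes at $v=\rho(P)$ and has slope at most $-1/B$ in $v$. The other rows use $\mathrm{CVaR}_\alpha=\min_\theta\{\theta+\mathbb E(Y-\theta)_+/\alpha\}$ (Rockafellar and Uryasev, 2000). With a score of fixed order, (2) takes polynomial time: solve one linear program for each $(\theta,v)$ on a grid.

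## 3 Algorithms

Proofs are in the appendix. Both algorithms stop after round $T$.

### 3.1 Distribution Model

Rescale $\rho$ so that $L=1$. Set
$$I=\lceil\log_2T\rceil,\quad n_1=\lceil64K\Lambda\rceil,\quad n_{m+1}=\lceil\sqrt{Tn_m}\rceil,\quad\varepsilon_m=\sqrt{K\Lambda/n_m},\quad\Delta_m=240I\varepsilon_m.$$
The subroutine Cover, defined in Appendix B, returns a list of policies.

**Algorithm 1.** Let $\mathcal Q_1$ be the point mass on the uniform policy. For $m=1,2,\dots$:

1. For $4n_m$ rounds, draw $\pi_t$ independently from $\mathcal Q_m$. Split these rounds into four equal batches.
2. Fit a model $M$ on batch 1. Round its laws to a grid of mesh $\varepsilon_m$.
3. Solve (2) with $p=0$ and accuracy $\varepsilon_m$ on the contexts of batch 2. Call the value $\hat v$.
4. For each $i\in\{1,\dots,I\}$ and each $p\in\{1/8,1/16,\dots\}$ with $p\ge\varepsilon_m$, run $\mathrm{Cover}(M,\hat v+2^i\Delta_m,p,\varepsilon_m)$ on the contexts of batches 3 and 4.
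5. Define $\mathcal Q_{m+1}$ as follows. With probability $\varepsilon_m$ take the uniform policy. Otherwise draw $i$ with probability proportional to $2^{-i}$, draw $p$ uniformly, and take a uniformly random member of list $(i,p)$.

**Theorem 3.1.** *For every $L$-Lipschitz $\rho$ and every $D$, with probability at least $1-\delta$, Algorithm 1 satisfies*
$$\mathbf{Reg}(T)=O\big(L\sqrt{KT\Lambda}\,\log^2T\,\log\log T\big).$$
*It makes $O(\log\log T)$ regression calls. Its other work is $\mathrm{poly}(T,K)$ arithmetic operations, model evaluations and planner calls.*

**Proof.** See Appendix A.1.

*Remark 3.1.* Taking $\rho$ to be $L$ times the mean, with Bernoulli losses, recovers the risk-neutral problem. Its minimax regret is $\Omega(L\sqrt{KT\log|\mathcal F|/\log K})$ for large $T$ (Agarwal et al., 2012). So the dependence on $L$, $K$, $T$ and $\log|\mathcal F|$ is optimal up to logarithmic factors.

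The core of the proof is the guarantee for Cover.

**Lemma 3.2 (Covering).** *Let $\rho$ be $1$-Lipschitz. Fix a model $M$, a level $v>\inf_\pi\rho(M_\pi)$, and $0<\varepsilon\le p\le1/8$. Give Cover two independent samples of $n\ge CK\varepsilon^{-2}\log(K/(\varepsilon\delta_0))$ contexts. With probability at least $1-\delta_0$ it returns a nonempty list such that:*

1. *Every listed policy $\pi$ has $\rho(M_\pi)\le v+18\varepsilon$.*
2. *The average $Q$ of the list satisfies $D[\pi\,1\{Q<p/(24K)\}]\le6p$ for every policy $\pi$ with $\rho(M_\pi)\le v$.*

*Remark 3.2.* The list can contain about $\sqrt n$ adaptively chosen policies, and each needs its population loss law correct to about $n^{-1/2}$. Splitting the sample among them would give only $n^{-1/4}$. We instead choose just the exploring part of each policy first. Such a part extends to a policy with a prescribed loss law exactly when certain *nonnegative* costs are within budget. A factor-two error in those costs is repaired by halving the exploring part. Estimates within a factor of two converge at the fast rate, description length divided by $n$, and we keep the total description length near $\sqrt n$.

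### 3.2 Scalar Model

Let $\rho$ have a score $u$, and suppose an optimal policy $\pi^*$ exists. Let $\theta^*$ satisfy (S2) for $P_{\pi^*}$. In place of (1), assume only that
$$f^*(x,a)=\mathbb E_{Y\sim P(x,a)}\,u(\theta^*,\rho^*,Y)$$
belongs to a finite class $\mathcal F$ of $[-1,1]$-valued functions. For CVaR, $f^*$ is the expected excess loss over one unknown threshold, plus a constant. The regression problems at all other parameters may be arbitrarily misspecified.

Let $(\theta_j,\bar v_j)$, $j\le N=\lceil\sqrt T\rceil^{k+1}$, be a grid within sup distance $1/(2\sqrt T)$ of every point of $[0,1]^{k+1}$. Put $\Lambda=C((k+1)\log T+\log(|\mathcal F|/\delta))$. We keep one regressor $\hat f_j$ per grid point.

Given positive weights $w$ summing to one, choose action distributions $\pi_1,\dots,\pi_N$ in each context $x$ by minimizing the convex function
$$\sum_jw_j\sum_a\pi_j(a)\hat f_j(x,a)-\eta\sum_a\log Q(a),\qquad Q=\sum_jw_j\pi_j.$$
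At the minimum, $\pi_j$ is supported on minimizers of $\hat f_j-\eta/Q$. Some action has $Q\ge1/K$ and is played by some $j$. Comparing with it gives $\eta/Q(a)\le2+\eta K\le3$ for all $a$, when $\eta K\le1$. We use only the weaker conditions
$$Q(a)\ge\frac\eta4,\qquad\sum_a\pi_j(a)\Big(\hat f_j(x,a)-\frac\eta{Q(a)}\Big)\le\min_a\Big(\hat f_j(x,a)-\frac\eta{Q(a)}\Big)+\eta.\tag{3}$$
The weights below are at least $e^{-2T}/N$, so a deterministic convex solver achieves (3) in polynomial time. Call the resulting policies $\pi_j^w$ and their mixture $Q^w$.

**Algorithm 2.** Start with $v_1=0$ and $\hat f_j=0$. In epoch $m=1,2,\dots$, set
$$\nu_m=144K\Lambda\big(1+\tfrac1{8\kappa}\big)^{m-1},\quad n=\lceil\nu_m\rceil,\quad e_m=\sqrt{K\Lambda/\nu_m},\quad\eta=e_m/K.$$

1. Reset $w$ to uniform. For $n$ rounds, draw $j_t\sim w$ and deploy $\pi^w_{j_t}$. After each round, multiply every $w_j$ by $\exp(-\eta c_{t,j}/5)$ and normalize, where
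$$c_{t,j}=\frac{\pi_j^w(x_t,a_t)}{Q^w(x_t,a_t)}u(\theta_j,v_m,l_t)-3\eta V_{t,j},\qquad V_{t,j}=\sum_a\frac{\pi_j^w(x_t,a)}{Q^w(x_t,a)}.$$
2. For $n$ more rounds, draw $w$ uniformly from the $n$ vectors used in step 1, draw $j_t\sim w$, and deploy $\pi^w_{j_t}$. Let $\hat u$ be the average of $u(\theta_{j_t},v_m,l_t)$ over these rounds.
3. Refit each $\hat f_j$ by least squares over $\mathcal F$ on the rounds of step 2, with labels $u(\theta_j,\bar v_j,l_t)$.
4. Set $v_{m+1}=\min\{1,\ v_m+\frac B{8\kappa}(\hat u-49e_m)_+\}$.

**Theorem 3.3.** *If $f^*\in\mathcal F$, then with probability at least $1-\delta$, Algorithm 2 satisfies*
$$\mathbf{Reg}(T)=O\big(B\sqrt{\kappa KT\Lambda}\big).$$
*It makes $O(N\kappa\log T)$ least squares calls and otherwise runs in time $\mathrm{poly}(N,T,K)$. For the expectile, the same bound holds for $T(\rho(\hat P_T)-\rho^*)$, where $\hat P_T$ is the empirical law of $l_1,\dots,l_T$.*

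**Proof.** See Appendix A.2.

*Remark 3.3.* The bound is $O(q^{-3/2}\sqrt{KT\log(|\mathcal F|T/\delta)})$ for expectiles and $O(\alpha^{-1}\sqrt{KT\log(|\mathcal F|T/\delta)})$ for CVaR. The last statement controls the realized marginal expectile, which Farsang et al. measure in their experiments.

## 4 Applications

**Corollary 4.1 (Continuous risk measures).** *Write the bound of Theorem 3.1 for $L=1$ as $rT$. Suppose $|\rho(P)-\rho(P')|\le\omega(W(P,P'))$, with $\omega$ concave, nondecreasing and $\omega(0)=0$. Then regret $2T\omega(r)$ is achievable with probability $1-\delta$. In particular, for finite $\mathcal F$, every weakly continuous $\rho$ admits sublinear regret.*

**Proof.** Put $L=\omega(r)/r$, so that $\omega(s)\le\omega(r)+Ls$ for all $s$. The function $\rho_L(P)=\inf_{P'}\{\rho(P')+LW(P,P')\}$ is $L$-Lipschitz and lies between $\rho-\omega(r)$ and $\rho$. Run Algorithm 1 on $\rho_L$. For the last claim, $W$ metrizes weak convergence on the compact space of laws on $[0,1]$, so a continuous $\rho$ has such a modulus with $\omega(0+)=0$. ∎

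**Corollary 4.2 (Infinite action sets).** *Let $\mu$ be a probability measure on an arbitrary action set, and assume (1). Against all policies with $d\pi(x,\cdot)/d\mu\le K_0$, regret $\tilde O(L\sqrt{K_0T\Lambda})$ is achievable.*

**Proof.** Append $K=\lceil K_0\log T\rceil$ independent draws from $\mu$ to each context, and use them as the actions. Rejection sampling from these draws reproduces any comparator except with probability $(1-1/K_0)^K\le1/T$. Apply Theorem 3.1 to the enlarged contexts. ∎

**Corollary 4.3 (Risk targets with constraints).** *Suppose each round reveals $d$ metrics in $[0,1]$, each with an oracle satisfying (1). Let $P^i_\pi$ be the marginal law of metric $i$, and let each $\rho_i$ be $L$-Lipschitz. If some policy has $\rho_i(P_\pi^i)\le b_i$ for all $i$, then with high probability one can achieve*
$$\sum_{t=1}^T\max_i\big(\rho_i(P^i_{\pi_t})-b_i\big)_+=\tilde O\big(d^2L\sqrt{KT\Lambda}\big).$$

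**Proof.** Encode the metrics as the single loss $(i-1+l^i/2)/d$, with $i$ uniform. The distance between two encoded laws is the sum of the $d$ marginal distances divided by $2d^2$. So the encoded model satisfies (1), by a union bound. The displayed summand is $2d^2L$-Lipschitz on encoded laws and extends to all laws with the same constant. Its minimum over policies is zero. Apply Theorem 3.1. ∎

## 5 Related Work

Farsang et al. (2022) and Saux and Maillard (2023) study conditional risk. Cassel et al. (2018) treat general functionals without contexts. For marginal risk, Huang et al. (2021) give off-policy estimates, and Wan et al. (2026) learn a policy from logged data. Neither chooses how to explore.

Marginal risk corresponds to static risk in reinforcement learning. Bastani et al. (2022) and Wang et al. (2023) obtain square-root regret in tabular problems. Chen et al. (2024) and Wang et al. (2024) allow general function classes, but there they optimize over confidence sets. Our algorithms reach the function class only through regression. Agrawal et al. (2016) maximize concave functions of a mean outcome with a policy optimization oracle, and Slivkins et al. (2023) handle linear constraints by regression. Both rely on convexity.

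Several of our tools come from the risk-neutral literature. Exploration designs with low regret and low variance are due to Dudík et al. (2011) and Agarwal et al. (2014). The induction over offline regression fits, and the use of $O(\log\log T)$ fits, follow Simchi-Levi and Xu (2022); see also Qin and Zhang (2026). Lemma B.1 is approachability by online learning (Abernethy et al., 2011). Controlling sample reuse by description length appears in Dwork et al. (2015). Algorithm 2 combines the log-barrier of Foster et al. (2020) with the variance bonus of Beygelzimer et al. (2011). The halving argument of Lemma 3.2, and the sharing of one barrier among differently scored regressors, are new as far as we know.

## 6 Conclusions and Future Work

Marginal risk reduces to offline regression for every Lipschitz risk measure, at the risk-neutral rate up to logarithms. For expectiles and CVaR the reduction takes polynomial time, and one realizable scalar function suffices.

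We do not claim that the planning problem (2) is tractable for every $\rho$. Discontinuous measures such as VaR are not covered. The dependence on the risk level may be improvable for particular measures: without contexts, CVaR regret scales as $\alpha^{-1/2}$ (Wang et al., 2023). Corollary 4.3 takes its targets as given, and finding the best attainable target under nonconvex constraints is left open.

## A Regret Bound Proofs

### A.1 Proof of Theorem 3.1

Take $L=1$, so $\operatorname{reg}\le1$. Since $T/n_{m+1}\le\sqrt{T/n_m}$, there are $O(\log\log T)$ epochs. Over completed epochs, $\varepsilon_m$ is nonincreasing and lies in $[T^{-1/2},1/8]$. So there are at most $I$ values of $p$.

Given the past, the four batches are independent. Also $n_m\varepsilon_m^2=K\Lambda$ meets the sample size condition of Lemma 3.2. A union bound lets us assume that (1), Corollary B.2 and Lemma 3.2 succeed whenever they are invoked with their hypotheses satisfied. This costs probability at most $3\delta/4$.

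We show by induction that the model $M$ fitted in epoch $m$ satisfies
$$W(M_\pi,P_\pi)\le\tfrac14\operatorname{reg}(\pi)+\Delta_m\quad\text{for every }\pi.\tag{4}$$
This holds for $m=1$ because $\Delta_1\ge1$. Assume it for $m$, and write $\varepsilon,\Delta$ for $\varepsilon_m,\Delta_m$.

**Levels.** By (4), $|\inf_\pi\rho(M_\pi)-\rho^*|\le\Delta$. By Corollary B.2, $|\hat v-\inf_\pi\rho(M_\pi)|\le2\varepsilon$. Hence $|\hat v-\rho^*|\le2\Delta$, and every level passed to Cover exceeds $\inf_\pi\rho(M_\pi)$.

**Cost.** A policy in list $(i,p)$ has $\rho(M_\pi)\le\hat v+2^i\Delta+18\varepsilon$. By (4), $\frac34\operatorname{reg}(\pi)\le(2^i+4)\Delta$, so $\operatorname{reg}(\pi)\le4\cdot2^i\Delta$. Index $i$ has probability at most $2\cdot2^{-i}$. Therefore
$$\mathbb E_{\pi\sim\mathcal Q_{m+1}}\operatorname{reg}(\pi)\le\varepsilon+8I\Delta\le9I\Delta.\tag{5}$$

**Coverage.** Fix any $\pi$, and let $i\ge1$ be least with $\rho(M_\pi)\le\hat v+2^i\Delta$. Then $i\le I$ because $2^I\Delta\ge1$. Since $\rho(M_\pi)-\hat v\le\frac54\operatorname{reg}(\pi)+3\Delta$,
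$$2^i\le6+3\operatorname{reg}(\pi)/\Delta.\tag{6}$$
Let $Q$ be the mean policy of $\mathcal Q_{m+1}$, and put $c=2^{-i}/(28KI)$. The policy $Q$ is at least $\frac78\cdot2^{-i}/I$ times the average of list $(i,p)$. Lemma 3.2 thus gives $D[\pi1\{Q<cp\}]\le6p$ for each $p$ used.

Let $p_0<2\varepsilon$ be the smallest such $p$, and split $D[\pi/Q]$ by the value of $Q$.

- Pairs with $Q<cp_0$ contribute at most $12\varepsilon\cdot K/\varepsilon$, since $Q\ge\varepsilon/K$.
- Each range $cp\le Q<2cp$ with $p\le1/16$ contributes at most $12/c$.
- Pairs with $Q\ge c/8$ contribute at most $8/c$.

Hence $D[\pi/Q]\le12K+12I/c\le361\cdot2^iKI^2$.

**Next model.** The data of epoch $m+1$ are independent rounds of $Q$. Let $M'$ be the rounded model fitted to them. Convexity of $W$, Cauchy–Schwarz and (1) give
$$W(M'_\pi,P_\pi)\le\varepsilon_{m+1}+\sqrt{D[\pi/Q]\,\Lambda/n_{m+1}}\le20I\,2^{i/2}\varepsilon_{m+1}\le2^i\Delta_{m+1}/12.$$
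By (6) this is at most $\Delta_{m+1}/2+\operatorname{reg}(\pi)/4$, which completes the induction.

**Summation.** Epoch 1 costs at most $\min(T,4n_1)=O(\sqrt{KT\Lambda})$. By (5), the conditional expected regrets in epoch $m+1$ sum to at most
$$8\sqrt{Tn_m}\cdot9I\Delta_m=O(I^2\sqrt{KT\Lambda}).$$
Sum over epochs and apply Azuma's inequality with failure probability $\delta/4$. The running time follows from the constructions in Appendix B. ∎

### A.2 Proof of Theorem 3.3

Assume $T\ge\kappa\nu_1$, since otherwise the bound is trivial. Every epoch that starts then has $\nu_m\le T$, and $\sum_m\nu_m\le2T$. For the analysis, let the last epoch run to completion.

Put $\gamma_m=\rho^*-v_m$. Let $\bar u_m$ be the average, over the rounds of step 1, of the mean of $u(\theta_{j_t},v_m,l_t)$ given earlier rounds. It is also the conditional mean in each round of step 2. By Lemma C.1, with probability at least $1-\delta/2$, every epoch has $\gamma_m\ge0$, $\gamma_{m+1}\ge0$ and
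$$B\bar u_m\le50Be_m+8\kappa(\gamma_m-\gamma_{m+1}).\tag{7}$$

By (S1), a policy $\pi$ deployed with index $j$ satisfies
$$0\le\operatorname{reg}(\pi)\le B\,\mathbb E_{P_\pi}u(\theta_j,v_m,Y)-\gamma_m.$$
An epoch has at most $4\nu_m$ rounds. So the conditional expected regrets sum to at most $4\sum_m\nu_m(B\bar u_m-\gamma_m)$.

Insert (7) and sum by parts. For $m\ge2$, the coefficient of $\gamma_m$ is $8\kappa(\nu_m-\nu_{m-1})-\nu_m=\nu_{m-1}-\nu_m\le0$. The final boundary term is also nonpositive. Thus
$$\sum_m\nu_m(B\bar u_m-\gamma_m)\le50B\sqrt{K\Lambda}\sum_m\sqrt{\nu_m}+8\kappa\nu_1.$$
A positive geometric sequence $a_m$ with ratio $r>1$ has $(\sum a_m)^2\le\frac{r+1}{r-1}\sum a_m^2$. With $r^2=1+1/(8\kappa)$, this gives $\sum_m\sqrt{\nu_m}\le\sqrt{70\kappa T}$. Also $\kappa\nu_1\le\sqrt{\kappa\nu_1T}$. Azuma's inequality finishes the regret bound. There are $O(\kappa\log T)$ epochs, each with $N$ regression calls.

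For the expectile, $Bu(\rho^*,y)\le Bu(v_m,y)-\gamma_m$ pointwise. The conditional means of $Bu(\rho^*,l_t)$ are nonnegative by (S1), so their sum obeys the same bound. Azuma's inequality then bounds $B\sum_tu(\rho^*,l_t)$. If $\rho(\hat P_T)\ge\rho^*$, apply (S1) to $\hat P_T$ at $v=\rho^*$. Otherwise there is nothing to prove. ∎

## B Proof of the Covering Lemma

Let $\mathcal H$ be the set of $1$-Lipschitz functions $h$ on $[0,1]$ with $h(0)=0$. Write $Ph=\mathbb E_Ph(Y)=\langle h',S_P\rangle_{L^2}$. Then $W(P,P')=\max_{h\in\mathcal H}(Ph-P'h)$.

For $s\le1$, $\mathcal H$ has a sup-norm $s$-net $\mathcal H_s$ of size at most $2^{\lceil2/s\rceil}\le e^{3/s}$. To approximate $h$, use slope $\pm1$ on successive intervals of length $s/2$, moving toward $h$ at the start of each interval.

Define
$$\phi_h(x)=\min_aM(x,a)h,\qquad G_h(x,a)=M(x,a)h-\phi_h(x)\in[0,1].$$
Changing $h$ by $s$ in sup norm changes $\phi_h$ by at most $s$ and $G_h$ by at most $2s$. Dudley's entropy bound and McDiarmid's inequality therefore give, for $n$ as in Lemma 3.2 and with probability at least $1-\delta_0/5$,
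$$\sup_{h\in\mathcal H}|D\phi_h-\hat D\phi_h|\le\varepsilon.\tag{8}$$

A *partial policy* is a function $\xi\ge0$ with $\sum_a\xi(x,a)\le1$. For a context law $D'$, let $M^{D'}_\pi$ be the loss law under $M$, $D'$ and $\pi$. For a target law $z$, define
$$\Phi_{D'}(\xi,z,h)=D'[\xi G_h]+D'\phi_h-zh=\min_{\text{policies }\pi\ge\xi}\big(M^{D'}_\pi h-zh\big).$$
The minimum is attained by giving the unused probability to an action with $G_h=0$. So $\Phi$ is affine in $\xi$ and concave in $h'$, with supergradients of $L^2$ norm at most one. For any two context laws and any policy $\pi$,
$$\Phi_{D'}(\xi,M_\pi^{D''},h)=D'[\xi G_h]-D''[\pi G_h]+(D'\phi_h-D''\phi_h).\tag{9}$$

We use two standard facts.

- **Online gradient ascent** (Zinkevich, 2003). Let $F_1,\dots,F_n$ be concave on $\{h':|h'|\le1\}\subset L^2$, with supergradients of norm at most one. Projected ascent from $0$ with step $n^{-1/2}$ gives $\max_h\sum_iF_i(h)\le\sum_iF_i(h_i)+\sqrt n$.
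- **Hilbert space Azuma** (Pinelis, 1994). A sum of $n$ Hilbert-valued martingale differences of norm at most $2$ has norm at least $r$ with probability at most $2e^{-r^2/(8n)}$.

When all laws lie on a grid, the ascent iterates are piecewise linear on that grid, so each step takes polynomial time.

**Lemma B.1 (Completion).** *Suppose $\Phi_{D'}(\xi,z,h)\le\Gamma$ for all $h$. From $n$ independent contexts drawn from $D'$, one can compute a policy $\pi\ge\xi$ such that, with probability at least $1-\delta'$,*
$$W(M^{D'}_\pi,z)\le\Gamma+7\sqrt{\log(4/\delta')/n}.$$
*Consequently $\inf_{\pi\ge\xi}W(M_\pi^{D'},z)\le\Gamma$. The infimum is attained if $D'$ has finite support.*

**Proof.** At step $i$, let $\pi_i\ge\xi$ give its unused probability to an action with $G_{h_i}=0$. Put $Y_i=\sum_a\pi_i(x_i,a)S_{M(x_i,a)}-S_z$, and update $h_i$ by ascent on $\langle h',Y_i\rangle$. The conditional mean $\bar Y_i$ of $Y_i$ satisfies $\langle h_i',\bar Y_i\rangle=\Phi_{D'}(\xi,z,h_i)\le\Gamma$. For the average $\pi$ of the $\pi_i$,
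$$nW(M^{D'}_\pi,z)=\max_h\sum_i\langle h',\bar Y_i\rangle\le n\Gamma+\sqrt n+\Big\|\sum_i(Y_i-\bar Y_i)\Big\|_2+\sum_i\langle h_i',Y_i-\bar Y_i\rangle.$$
Apply the martingale inequality to the last two terms. The remaining claims follow by letting $n\to\infty$ and by compactness. ∎

**Corollary B.2.** *Under (8), $|\min_\sigma\rho(\hat M_\sigma)-\inf_\pi\rho(M_\pi)|\le\varepsilon$.*

**Proof.** With $\xi=0$, (9) is at most $\varepsilon$ for either ordering of $D$ and $\hat D$. Apply Lemma B.1 in both directions. ∎

**Rules.** Put $s=\varepsilon/p\le1$. For a set of pairs $U$, let $U(x)=\{a:(x,a)\in U\}$. A *rule for $U$* is a $\{0,1\}$-valued partial policy with a label $(\tilde h,\tau)$, where $\tilde h\in\mathcal H_s$ and $\tau\in\{-s,0,s,\dots,\lceil1/s\rceil s\}$. If $U(x)\ne\emptyset$, let $a(x)$ be the first minimizer of $G_{\tilde h}(x,\cdot)$ over $U(x)$. The rule selects $a(x)$ if $G_{\tilde h}(x,a(x))\le\tau$. In all other cases it selects nothing. There are at most $e^{5/s}$ labels.

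**Lemma B.3 (Short descriptions).** *If a policy $\sigma$ has $\hat D[\sigma U]\ge p$, one can compute a distribution over rules for $U$ whose mean $\bar\xi$ satisfies*
$$\hat D[\bar\xi]=p,\qquad\hat D[\bar\xi G_h]\le\hat D[\sigma G_h]+6\varepsilon\quad\text{for all }h\in\mathcal H.$$

**Proof.** First fix $h$, and take $\tilde h\in\mathcal H_s$ within $s$ of it. On contexts with $U(x)\ne\emptyset$, let $c(x)$ be $G_{\tilde h}(x,a(x))$ rounded up to a multiple of $s$. Then
$$G_h(x,a(x))\le c(x)+2s,\qquad c(x)\le G_h(x,a)+3s\quad\text{for }a\in U(x).$$
As $\tau$ increases, the empirical mass of rule $(\tilde h,\tau)$ rises from zero to at least $p$. So some mixture $\xi_h$ of two consecutive rules has mass exactly $p$.

This mixture selects the contexts with smallest $c$. It therefore minimizes $\mathbb E_{\hat D}[wc]$ over weights $w(x)\in[0,1]$ on these contexts with $\mathbb E_{\hat D}w=p$. One competing weight is $w(x)=p\sum_{a\in U(x)}\sigma(x,a)/\hat D[\sigma U]$. Hence
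$$\hat D[\xi_hG_h]\le\mathbb E_{\hat D}[wc]+2sp\le\hat D[\sigma G_h]+5sp.$$
By (9), this says $\Phi_{\hat D}(\xi_h,\hat M_\sigma,h)\le5\varepsilon$.

Now run $\lceil\varepsilon^{-2}\rceil$ steps of ascent on $F_i=\Phi_{\hat D}(\xi_{h_i},\hat M_\sigma,\cdot)$, and average the mixtures $\xi_{h_i}$. The regret bound gives $\Phi_{\hat D}(\bar\xi,\hat M_\sigma,h)\le6\varepsilon$ for all $h$. ∎

**The procedure Cover.** Let $\hat D$ be the empirical law of the first sample. Put $R=\lceil4\log(5K/(\varepsilon\delta_0))\rceil$ and $J=\lceil2KR/p\rceil\le3KR/p$. For $j=1,\dots,J$:

1. Let $U_j=\{(x,a):\sum_{i<j}\xi_i(x,a)<R\}$.
2. Solve (2) for $U_j$, obtaining $\sigma_j$. Stop if it is infeasible or if $\rho(\hat M_{\sigma_j})>v+6\varepsilon$.
3. Apply Lemma B.3 to $\sigma_j$ and $U_j$. Draw one rule $\xi_j$ from the resulting distribution, whose mean is $\bar\xi_j$.
4. Apply Lemma B.1 on the second sample to $\bar\xi_j/2$, with target $\hat M_{\sigma_j}$. Add the resulting policy $\pi_j$ to the list.

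If the list is empty, return the uniform policy. Steps 1–3 never use the second sample.

**Proof of Lemma 3.2.**

*Concentration.* Let $\mathcal U$ contain all sets obtainable in step 1 from a sequence of at most $J$ labels. This family does not depend on the samples. The number of pairs consisting of some $U\in\mathcal U$ and a rule for it is $\exp(O(J/s))=\exp(O(KR/\varepsilon))$.

Call $\pi$ a *witness* for $U$ if $\rho(M_\pi)\le v$ and $D[\pi U]\ge5p$. For each $U\in\mathcal U$ that has a witness, fix one, $\pi_U$, independently of the samples.

For a fixed $g:\mathcal X\to[0,1]$, the multiplicative Chernoff bounds give
$$Dg\le2\hat Dg+\varepsilon\quad\text{and}\quad\hat Dg\le2Dg+\varepsilon$$
except with probability $2e^{-n\varepsilon/8}$. Apply this to $\sum_a\xi G_h$, $\sum_a\pi_UG_h$ and $\sum_a\pi_U1_U$, for all $U\in\mathcal U$, all their rules $\xi$, and all $h\in\mathcal H_\varepsilon$. The union bound costs at most $\delta_0/5$, because $n\varepsilon$ is a large multiple of $KR/\varepsilon$. Passing from $\mathcal H_\varepsilon$ to $\mathcal H$ adds $6\varepsilon$. So for all $h\in\mathcal H$,
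$$D[\xi G_h]\le2\hat D[\xi G_h]+7\varepsilon,\qquad\hat D[\pi_UG_h]\le2D[\pi_UG_h]+7\varepsilon,\qquad\hat D[\pi_UU]\ge2p.\tag{10}$$
Assume also (8).

*Listed policies have low risk.* The first inequality in (10) extends to mixtures of rules. With Lemma B.3 it gives $D[\bar\xi_jG_h]\le2\hat D[\sigma_jG_h]+19\varepsilon$. Halving $\bar\xi_j$ cancels the factor two in (9):
$$\Phi_D(\bar\xi_j/2,\hat M_{\sigma_j},h)\le10.5\,\varepsilon\quad\text{for all }h.$$
Use Lemma B.1 with $\delta'=\delta_0/(5J)$, conditionally on the first sample and the drawn rules. It gives $W(M_{\pi_j},\hat M_{\sigma_j})\le12\varepsilon$ for every $j$. Since $\rho(\hat M_{\sigma_j})\le v+6\varepsilon$, part 1 follows.

*The procedure cannot stop while a witness exists.* Suppose $U=U_j$ has one. By (8), (9) and (10), $\Phi_{\hat D}(\pi_U/2,M_{\pi_U},h)\le4.5\varepsilon$ for all $h$. Lemma B.1 gives a policy $\sigma\ge\pi_U/2$ with $\rho(\hat M_\sigma)\le v+4.5\varepsilon$. By (10), $\hat D[\sigma U]\ge p$. So the planner's answer passes the test in step 2. In particular the procedure does not stop at $j=1$, because $U_1$ contains all pairs and has a witness.

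*The procedure stops.* Set $\xi_j=\bar\xi_j=0$ from the stopping step onward. No pair is selected more than $R$ times, so $\sum_j\hat D[\xi_j]\le KR$. A variable $X\in[0,1]$ has $\mathbb Ee^{-X}\le e^{-0.63\,\mathbb EX}$. Therefore
$$\exp\Big(\sum_j\big(0.63\hat D[\bar\xi_j]-\hat D[\xi_j]\big)\Big)$$
has mean at most one. If all $J$ iterations finish, its exponent is at least $0.63pJ-KR\ge0.26KR$. This has probability at most $\delta_0/5$. Otherwise the procedure stops at a set $U$ with no witness.

*Selected pairs are covered.* Let
$$E=\Big\{(x,a):\sum_j\xi_j(x,a)\ge R,\ \sum_j\bar\xi_j(x,a)<R/4\Big\}.$$
For a fixed pair, $\exp(\sum_j\xi_j-(e-1)\sum_j\bar\xi_j)$ has mean at most one. So that pair lies in $E$ with probability at most $e^{-R/2}\le\varepsilon\delta_0/(5K)$. By Fubini and Markov, $\mathbb E_{x\sim D}\sum_a1_E(x,a)\le\varepsilon$ except with probability $\delta_0/5$.

Outside $U\cup E$ we have $Q\ge\frac1{2J}\sum_j\bar\xi_j\ge p/(24K)$. Every $\pi$ with $\rho(M_\pi)\le v$ has $D[\pi U]<5p$ and $D[\pi E]\le\varepsilon\le p$. This proves part 2. The five failure events have total probability at most $\delta_0$. ∎

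## C Proof of the Epoch Lemma

**Lemma C.1.** *In the setting of Appendix A.2, with probability at least $1-\delta/2$, every epoch satisfies $0\le\gamma_m/2\le\gamma_{m+1}\le\gamma_m$ and (7).*

**Proof.** Let $*$ index the grid point nearest $(\theta^*,\rho^*)$. Put $F(\pi)=D[\pi f^*]$ and $\hat F(\pi)=D[\pi\hat f_*]$. By (S1) and (S2), $F\ge0$ and $F(\pi^*)=0$. With $g_m=12e_m+\kappa\gamma_m/B$, we prove inductively that epoch $m$ starts with $\gamma_m\ge0$ and
$$|\hat F(\pi)-F(\pi)|\le F(\pi)/3+g_m\quad\text{for every }\pi.\tag{11}$$
This holds initially because $e_1=1/12$. Note that $\eta\le1/24$, $T^{-1/2}\le e_m$ and $\Lambda/n\le\eta e_m$.

**Exponential weights.** Put $\lambda=\eta/5$, and let $\mathbb E_t$ condition on the rounds before $t$. Averaged over $j_t$, the action $a_t$ has law $Q^{w_t}(x_t,\cdot)$. By (3), $V_{t,j}\le4/\eta$ and $|\lambda c_{t,j}|\le1$. Moreover
$$\sum_jw_{t,j}V_{t,j}=K,\qquad\mathbb E_tc_{t,j}^2\le\mathbb E_t\big[2V_{t,j}+18\eta^2V_{t,j}^2\big]\le5\,\mathbb E_tV_{t,j}.$$
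Let $Z_t=\log(w_{t+1,*}/w_{t,*})$, so that $\sum_tZ_t\le\log N$ over step 1. By AM–GM and the inequality $\exp(z)\le1+z+z^2$ for $|z|\le1$,
$$\mathbb E_t\exp(-Z_t/2)\le\tfrac12\mathbb E_t\Big[\exp(\lambda c_{t,*})+\sum_jw_{t,j}\exp(-\lambda c_{t,j})\Big]\le1-\lambda A_t/2,$$
where
$$A_t=\mathbb E_t\Big[\sum_jw_{t,j}c_{t,j}-c_{t,*}-\eta V_{t,*}\Big]-e_m.$$
Thus $\exp(\sum_t(\lambda A_t-Z_t)/2)$ has mean at most one. Except with probability $\delta_0$, we get $\lambda\sum_tA_t\le\log N+2\log(1/\delta_0)\le\Lambda$, and hence $\frac1n\sum_tA_t\le5e_m$.

Let $\bar\pi$, $\bar Q$ and $\beta$ be the averages over step 1 of $\pi_*^{w_t}$, $Q^{w_t}$ and $\eta\,\mathbb E_tV_{t,*}$. The average of $\mathbb E_t\sum_jw_{t,j}c_{t,j}$ is $\bar u_m-3e_m$. By (S3), the average of $\mathbb E_tc_{t,*}$ is at most $F(\bar\pi)+e_m+\kappa\gamma_m/B-3\beta$. Therefore
$$\bar u_m+2\beta\le F(\bar\pi)+10e_m+\kappa\gamma_m/B.\tag{12}$$

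**Coverage.** Put $b(\pi)=\eta D[\pi/\bar Q]$. Average (3) over contexts and rounds, and use convexity of $1/z$. For every $\pi$,
$$\hat F(\bar\pi)-\beta\le\hat F(\pi)-b(\pi)+\eta.$$
Applying (11) on both sides gives $F(\bar\pi)\le\frac32\beta+2F(\pi)+3g_m-\frac32b(\pi)+\frac32\eta$. With (12), this yields
$$\bar u_m+\tfrac32b(\pi)\le2F(\pi)+4g_m.$$
Taking $\pi=\pi^*$ gives $\bar u_m\le4g_m$. Since $v_m\le\rho^*$, (S1) gives $\bar u_m\ge0$. So $b(\pi)\le\frac43F(\pi)+\frac83g_m$ for every $\pi$.

**Level update.** Given step 1, the rounds of step 2 are independent and identically distributed. Hoeffding's inequality gives $|\hat u-\bar u_m|\le e_m$ except with probability $\delta_0$. Hence
$$\bar u_m-50e_m\le\hat u-49e_m\le4\kappa\gamma_m/B.$$
The upper bound gives $0\le v_{m+1}-v_m\le\gamma_m/2$, so the cap at $1$ is inactive and $g_{m+1}\ge g_m/2$. The lower bound gives (7).

**Regression.** The labels for index $*$ have a conditional mean $f^\circ$ within $T^{-1/2}$ of $f^*$. The excess squared loss of any $f\in\mathcal F$ over $f^\circ$ is bounded by $4$ in absolute value. Its mean is $D[\bar Q(f-f^\circ)^2]$, and its second moment is at most $16$ times that mean. By Bernstein's inequality and a union bound over $\mathcal F$, except with probability $\delta_0$ the new fit $\hat f$ satisfies
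$$D[\bar Q(\hat f-f^*)^2]=O\big(1/T+\log(|\mathcal F|/\delta_0)/n\big)\le\Lambda/n.$$
Now use $|z|\le\eta/(8\bar Q)+2\bar Qz^2/\eta$. For every $\pi$,
$$\big|D[\pi\hat f]-F(\pi)\big|\le\frac{b(\pi)}8+2e_m\le\frac{F(\pi)}6+\frac{g_m}2\le\frac{F(\pi)}3+g_{m+1}.$$
This is (11) for the next epoch. There are three failure events in each of at most $T$ epochs, and $3T\delta_0\le\delta/2$. ∎
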